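# Bayesian Optimization on Arbitrary Domains: Progress Occurs Only at Integer Powers of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximization of a Gaussian process over a $d$-dimensional action set with a budget that is polynomial in $d$. For squared-exponential, Matérn and dot-product priors under the usual high-dimensional scaling, and for every action set, we prove that the best attainable value is asymptotically a step function of the budget. For each integer $k\ge1$, whatever can be reached with $o(d^{k+1})$ exact and fully adaptive linear measurements can be reached, up to $\varepsilon\sqrt d$, with $O(d^k)$ noisy evaluations made in $O(1)$ batches. The probability of exceeding this level is exponentially small in $d$. The proof uses no symmetry of the prior or of the action set. As consequences, we characterize the optimal Bayesian regret to first order and identify the environment that a meta-learner should select. We show that every step can occur, and we find the order of the height of each plateau for the squared-exponential prior on the cube.

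## 1 Introduction

This paper concerns a learner who maximizes an unknown function of $d$ variables from $T$ noisy evaluations. The function is drawn from a Gaussian process prior, the dimension is large, and $T$ is a power of $d$. We ask how large a value the learner can reach and how this value grows with $T$.

The question arises when a tuning budget is divided among several model classes. Arsenyan and Dalalyan (2026) do this by adding to each optimizer's average reward a bound on its average regret. Their guarantee becomes informative once these average regrets are small. For the squared-exponential kernel, it relies on an information gain bound of order $(\log T)^{d+1}$, which exceeds $T$ for every polynomial budget. With such budgets the maximum may be out of reach. What matters is then the value that an optimizer can attain, and whether further evaluations would improve it.

We show that the answer has the same form for all the standard priors and for all action sets. The natural scale of the values is $\sqrt d$. On this scale, the optimal value does not change while
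$$d^k\ll T\ll d^{k+1},\qquad k=1,2,\dots$$
Within such a window, it does not help to remove the noise, to allow arbitrary linear measurements, or to use more than a bounded number of rounds of adaptivity. The action set may be a cube, a sphere, a grid, or any family of combinatorial objects. The lengthscales may differ across coordinates.

In this generality there is no formula for the optimal value against which upper and lower bounds could be matched. We therefore compress algorithms directly. We first show that an algorithm with $o(d^{k+1})$ measurements can be replaced by one that inspects the derivatives of order at most $k$ at a bounded number of points. We then show that the latter can be simulated from $O(d^k)$ noisy evaluations inside the action set.

We also study the plateaus for the squared-exponential prior. On $[0,1]^d$ with lengthscale $\ell\sqrt d$, the $k$th plateau has height of order $\sqrt{d\log(1+k\wedge\ell^{-2})}$. On suitable subsets of the hypercube, consecutive plateaus are distinct, so the exponents in the main theorem are sharp.

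Our results concern the number of evaluations. The algorithms we construct are not computationally efficient, and our constants are not explicit.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 contains the method, the main theorem and its consequences for regret. Section 5 treats squared-exponential priors. The remaining proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\mathbb B^d$ for the unit ball. Norms in other Hilbert spaces are written $\|\cdot\|$. The orthogonal projection onto a subspace $W$ is $\Pi_W$, and $\preceq$ is the semidefinite order. Entropy, mutual information and relative entropy are $H$, $I$ and $\mathrm{KL}$, in nats. For a random vector $Z$, we put $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

## 2 Related Work

The regret theory of Gaussian process bandits starts with Srinivas et al. (2010). Sharper Bayesian bounds were obtained by Scarlett (2018) and Iwazaki (2025), and general frequentist lower bounds by Ma and Scarlett (2026). These results describe the limit $T\to\infty$ on a fixed domain. Wüthrich et al. (2021) give guarantees for domains too large to be explored. Singhvi et al. (2026) compute the Bayes regret of a linear model with random arms when $T$ is proportional to $d$. Lengthscales of order $\sqrt d$, which we use on the cube, are recommended by Hvarfner et al. (2024).

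A staircase at integer powers of $d$ is known for kernel regression with a uniform random design on the sphere (Ghorbani et al., 2021). That phenomenon concerns the average prediction error under a nonadaptive design. An optimizer can move to an exponentially small region chosen from its data, and can thereby exploit components of every degree. Polynomial burn-in costs also occur in bandits with one hidden direction (Rajaraman et al., 2024).

The closest optimization results come from spin glasses, which are dot-product priors on the sphere or the hypercube. Subag (2021) and El Alaoui et al. (2021) construct algorithms that proceed by nearly orthogonal increments. Huang and Sellke (2021) prove, for even models, that no algorithm depending in a Lipschitz way on the coefficients exceeds the corresponding threshold. These works give explicit values, using Parisi-type formulas. Our theorem applies to all algorithms with a given budget, at every polynomial scale, and needs no such formula. Our division of a run into stages is inspired by their incremental algorithms.

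Several of our tools adapt known ideas. Lemma 1 is in the spirit of Russo and Zou (2016). Lemma 2 is an entropy-efficient decomposition of a measure, of the kind developed by Austin (2018) and Eldan (2020). Conditioning on a Gaussian channel follows El Alaoui and Montanari (2022). Lemma 4 is an adaptive version of the coupling of Talagrand (1996). Lemma 5 is a probabilistic analogue of the interpolation theorem for triangular operators of Lance (1969).

## 3 A High-Dimensional Learning Problem

The action set $\mathfrak X$ is a Borel subset of $\mathbb B^d$. The reward function is a centered Gaussian process, written as
$$f(x)=\langle G,\Phi(x)\rangle,\qquad \|\Phi(x)\|\le1 .$$
Here $\Phi$ takes values in a separable Hilbert space $\mathcal H$, and $G$ is a standard Gaussian (isonormal) element of $\mathcal H$. The covariance kernel is $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$. We work with a measurable and separable version of $f$. The prior and the noise level $\sigma\ge0$ are known.

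> At round $t=1,\dots,T$:
> 1. The learner picks $X_t\in\mathfrak X$ using its past observations.
> 2. It observes $f(X_t)+\sigma\varepsilon_t$, where $\varepsilon_t$ is a fresh standard normal variable.
>
> It then outputs a point $X\in\mathfrak X$.

The learner may be randomized and has unlimited computing power. It uses $L$ *batches* if its queries form $L$ groups, each chosen before any answer in that group is seen. Let $V^{\rm ev}(T,L)$ be the supremum of $\mathbb Ef(X)$ over learners with at most $T$ evaluations and $L$ batches.

**Regret definition.** We set
$$\mu^\star=\mathbb E\sup_{\mathfrak X}f,\qquad \mathcal R(T)=\sum_{t=1}^T\Big(\sup_{\mathfrak X}f-f(X_t)\Big).$$

**Comparison with a stronger oracle.** A *linear measurement* returns the exact value of $\langle G,v\rangle$ for a vector $v\in\mathcal H$ chosen by the learner. Noiseless evaluations, directional derivatives and integrals of $f$ are examples. Let $V^{\rm lin}(T)$ be the supremum of $\mathbb Ef(X)$ over algorithms with at most $T$ adaptive linear measurements. Clearly $V^{\rm ev}(T,L)\le V^{\rm lin}(T)$. As a reference level for the $k$th window, we take
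$$v_k:=V^{\rm lin}(d^{k+1/2}),\qquad k\ge0 .$$
After $T$ measurements spanning $W$, the conditional mean of $f(X)$ is $\langle\Pi_WG,\Phi(X)\rangle$. Hence $V^{\rm lin}(T)\le\sqrt T$, and $v_0=o(\sqrt d)$.

## 4 Proposed Method and Regret Guarantee

### 4.1 The regularity assumption

**Assumption (REG).** There is a function $\Gamma:(0,1)\to[1,\infty)$ such that the following holds for each $\theta\in(0,1)$.

1. Some measurable map $\pi:\mathfrak X\to\mathfrak X$ takes at most $e^{\Gamma(\theta)d}$ values and satisfies $\mathbb E\sup_x|f(x)-f(\pi(x))|\le\theta\sqrt d$.
2. There are linear maps $B_p:(\mathbb R^d)^{\otimes p}\to\mathcal H$, for $0\le p\le\Gamma(\theta)$, with operator norms at most $\Gamma(\theta)$, such that
$$\sup_{x\in\mathfrak X}\Big\|\Phi(x)-\sum_pB_px^{\otimes p}\Big\|\le\theta .$$

Our constants depend on the prior and the action set only through $\Gamma$. The next result is proved in Appendix D.

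**Proposition 1.** *Assumption (REG) holds, with $\Gamma$ independent of $d$ and of the action set, in the following cases.*

*(a) The kernel is $\kappa(x,y)=\int e^{-s|A(x-y)|^2/2}\,\varpi(ds)$, where $\varpi$ is a fixed probability measure on $[0,\infty)$ with a finite moment of some positive order, $A$ is invertible, and $A\mathfrak X$ has diameter at most a fixed constant $D$. Here $x$ is identified with $(u,|u|^2)/\sqrt2\in\mathbb B^{d+1}$, where $u=A(x-x_0)/D$ and $x_0\in\mathfrak X$.*

*(b) The kernel is $\kappa(x,y)=\sum_pa_p\langle x,y\rangle^p$ on a subset of $\mathbb B^d$, with fixed $a_p\ge0$ such that $\sum a_p\le1$ and $\sum pa_p<\infty$.*

Case (a) contains the squared-exponential kernel, the rational quadratic kernels and all Matérn kernels. It applies to every Borel subset of $[0,1]^d$ when the lengthscales are at least $\ell\sqrt d$ for a fixed $\ell>0$. Case (b) contains the spherical and Ising mixed $p$-spin models.

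### 4.2 The Replay procedure

Consider the conditional law of an algorithm's final output during its run. By revealing a small amount of information about the output, we can keep this law subgaussian around its mean $m$. Write the output as $m+z$. We shall see that $z^{\otimes j}$ is then nearly orthogonal to every subspace of dimension $o(d^j)$. With $o(d^{k+1})$ measurements, the Taylor terms of $f$ at $m$ of degree above $k$ are therefore invisible. The terms of degree at most $k$ can be learned from $O(d^k)$ evaluations. This suggests the following procedure.

> **Replay.** Take a reference algorithm that makes $L$ batches of linear measurements, and keep a simulated run of it. For $l=1,\dots,L$:
> 1. Compute the conditional law of the simulated output. Condition it on a random cell of the partition of Lemma 2, and call the result $\nu_l$.
> 2. Evaluate $f$ at $O(d^k)$ independent draws from $\nu_l$.
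> 3. Use the rewards to generate the answers to the $l$th simulated batch, as in Lemma 5.
>
> Return the simulated output.

**Theorem 1.** *Fix an integer $k\ge1$ and $\varepsilon>0$. There is $C=C(k,\varepsilon,\sigma,\Gamma)$ such that the following holds under (REG) for all $d\ge C$. Let $X$ be the output of any algorithm that makes at most $d^{k+1}/C$ adaptive linear measurements. For every event $\mathcal E$ of probability at least $e^{-d/C}$,*
$$\mathbb E[f(X)\mid\mathcal E]\le V^{\rm ev}(Cd^k,C)+\varepsilon\sqrt d .$$
*In particular,*
$$V^{\rm lin}(d^{k+1}/C)\le V^{\rm ev}(Cd^k,C)+\varepsilon\sqrt d .$$

The proof rests on two propositions, proved in Appendices B and C. Both concern sequences of problems with $d\to\infty$, in which $\mathcal H$ is finite-dimensional and $\log|\mathfrak X|\le\gamma d$ for a fixed $\gamma$.

**Proposition 2.** *Let $\Phi(x)=\sum_pB_px^{\otimes p}$, with degree and operator norms at most $\Gamma_0$; the bound $\|\Phi\|\le1$ is not required. For every $\varepsilon>0$ there is $L=L(k,\varepsilon,\gamma,\Gamma_0)$ with the following property. Suppose that $X$ is computed from $o(d^{k+1})$ linear measurements and that $\mathbb P(\mathcal E)=e^{-o(d)}$. Then, for large $d$, some algorithm observes only the derivatives of $f$ of order at most $k$ at $L$ adaptively chosen points of $\mathbb R^d$, and outputs $X'\in\mathfrak X$ with*
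$$\mathbb Ef(X')\ge\mathbb E[f(X)\mid\mathcal E]-\varepsilon\sqrt d .$$

**Proposition 3.** *Assume part 2 of (REG). For all $L$ and $\varepsilon>0$ there is $C=C(k,\varepsilon,\sigma,\gamma,L,\Gamma)$ with the following property. If $X$ is computed from $o(d^{k+1})$ linear measurements made in $L$ batches, then $\mathbb Ef(X)\le V^{\rm ev}(Cd^k,L)+\varepsilon\sqrt d$ for large $d$.*

**Proof of Theorem 1.** Consider first a sequence of problems with $d\to\infty$, budgets $o(d^{k+1})$, and $\mathbb P(\mathcal E)=e^{-o(d)}$.

Take $\pi$ from (REG) with $\theta=\varepsilon<1$. The variable $\sup_x|f(x)-f(\pi(x))|$ is a 2-Lipschitz function of $G$. By Gaussian concentration, its mean given $\mathcal E$ is at most $(\varepsilon+o(1))\sqrt d$. We may thus replace $X$ by $\pi(X)$ and $\mathfrak X$ by $\pi(\mathfrak X)$, with $\gamma=\Gamma(\varepsilon)$. We may also replace $\mathcal H$ by the span of $\Phi(\mathfrak X)$. Indeed, the remaining part of $G$ can be treated as internal randomness of the algorithm, and projecting the maps $B_p$ preserves (REG).

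Let $\Phi_\theta$ be the polynomial in (REG) and $f_\theta=\langle G,\Phi_\theta\rangle$. Both the mean of $\max|f-f_\theta|$ and its mean given $\mathcal E$ are at most $\theta\sqrt{2(\gamma+o(1))d}$. Choose $\theta$ so that this is at most $\varepsilon\sqrt d$. Proposition 2, applied to $f_\theta$, gives an algorithm with $L$ batches of at most $(k+1)d^k$ linear measurements. Proposition 3, applied to this algorithm and to $f$, gives
$$\mathbb E[f(X)\mid\mathcal E]\le V^{\rm ev}(C_0d^k,C_0)+6\varepsilon\sqrt d$$
for large $d$, where $C_0$ depends only on $k,\varepsilon,\sigma,\Gamma$.

It follows that, for some integer $i$, this inequality holds whenever $d\ge i$, the budget is at most $d^{k+1}/i$, and $\mathbb P(\mathcal E)\ge e^{-d/i}$. Otherwise, counterexamples for $i=1,2,\dots$ would form a sequence of the kind just treated. Take $C=\max(C_0,i)$ and rescale $\varepsilon$. ∎

### 4.3 Regret and selection among environments

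**Corollary 1.** *Fix $k\ge1$ and $\varepsilon>0$. There is $C=C(k,\varepsilon,\sigma,\Gamma)$ such that, under (REG), the following statements hold whenever $Cd^k\le T\le d^{k+1}/C$.*

*(a) Both $V^{\rm ev}(T,C)$ and $V^{\rm lin}(T)$ are within $\varepsilon\sqrt d$ of $v_k$.*

*(b) Every algorithm with $T$ linear measurements satisfies $\mathbb P(f(X)>v_k+\varepsilon\sqrt d)\le e^{-d/C}$.*

*(c) The optimal Bayesian regret satisfies*
$$\big|\inf\mathbb E\mathcal R(T)-T(\mu^\star-v_k)\big|\le\varepsilon T\sqrt d ,$$
*and the upper bound is attained with at most $C$ batches.*

**Proof.** Apply Theorem 1 with $\varepsilon/4$, call its constant $C_0$, and take $C$ large. Then $T$ and $d^{k+1/2}$ both lie between $C_0d^k$ and $d^{k+1}/C_0$, which gives (a). If (b) failed, the event in (b) would contradict Theorem 1.

Each action $X_t$ is the output of an algorithm with fewer than $T$ measurements. This gives the lower bound in (c). For the upper bound, run a nearly optimal learner for $V^{\rm ev}(C_0d^k,C_0)$ and then repeat its output. By (REG), $\mathbb E\sup|f|=O(\sqrt d)$. The exploration therefore costs at most $\varepsilon T\sqrt d/2$ when $C$ is large. ∎

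Now consider the two-stage problem of Arsenyan and Dalalyan (2026), without contexts. There are $K$ independent reward functions $f_i$, each satisfying (REG) with the same $d$ and $\Gamma$. At each round, a meta-learner picks an index $I_t$ and the corresponding agent picks an action $X_t$. Let $v_{k,i}$ be the level $v_k$ of environment $i$.

**Corollary 2.** *Let $C$ and $T$ be as in Corollary 1. For every meta-learner and all agents, with probability at least $1-KTe^{-d/C}$,*
$$f_{I_t}(X_t)\le v_{k,I_t}+\varepsilon\sqrt d\qquad\text{for all }t\le T .$$
*Committing in advance to an index that maximizes $v_{k,i}$ gives expected average reward at least $\max_iv_{k,i}-\varepsilon\sqrt d$.*

**Proof.** Fix $i$ and $t$. Treat the other reward functions as internal randomness, and output $X_t$ if $I_t=i$ and a fixed point otherwise. Apply Corollary 1(b) and take a union bound. The second assertion is Corollary 1(c). ∎

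Thus, when $\log K=o(d)$, the right environment is determined to first order by the priors and the exponent $k$.

## 5 Squared-Exponential Priors

We next describe the plateaus for the most common prior. The proofs are in Appendix D.

**Theorem 2.** *Let $\kappa(x,y)=\exp(-|x-y|^2/(2\ell^2d))$ on $[0,1]^d$. There are universal constants $c,C>0$ such that, for all fixed $\ell\in(0,1]$ and $k\ge1$ and all large $d$,*
$$c\le\frac{v_k}{\sqrt{d\log(1+k\wedge\ell^{-2})}}\le C,\qquad c\le\frac{\mu^\star}{\sqrt{d\log(1+\ell^{-2})}}\le C .$$

For small $\ell$, reaching half of the maximum therefore takes $d^{\,\ell^{-\Omega(1)}}$ evaluations. Theorem 2 also shows that the index selected in Corollary 2 need not have the largest maximum. Take $\ell=1$ for the first environment. For the second, multiply the process by a small constant and then take $\ell$ small enough. The first has the larger $v_k$, and the second has the larger $\mu^\star$.

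**Theorem 3.** *Let $\kappa(x,y)=\exp(-|x-y|^2/2)$. For every $k_0$ there are $c>0$ and sets $\mathfrak X_d\subset\{\pm d^{-1/2}\}^d$ such that $v_k-v_{k-1}\ge c\sqrt d$ for all $1\le k\le k_0$ and all large $d$.*

By Theorem 3 and Corollary 1, the budget $Cd^k$ in Theorem 1 cannot be lowered to $o(d^k)$. Likewise, $d^{k+1}/C$ cannot be raised to a large multiple of $d^{k+1}$.

## Conclusion

For regular Gaussian priors on arbitrary action sets, the leading-order value of Bayesian optimization can change only when the budget crosses an integer power of the dimension. Between two such powers, a bounded number of noisy batches is as good as any adaptive use of exact linear measurements. The plateau heights govern the optimal regret and the choice among environments. We have not treated budgets of exact order $d^k$, exogenous contexts, or the cost of computation.

## Appendix A. Tools

We use Gaussian concentration, the bounds of Dudley and Sudakov, the Sudakov–Fernique comparison and the Donsker–Varadhan inequality in their standard forms (Boucheron et al., 2013). We also use the inequality of Talagrand (1996): a law $\nu$ on $\mathbb R^n$ can be coupled with $N(0,I)$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|N(0,I))$. For $n=1$, the monotone coupling achieves this bound.

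### A.1 A maximal inequality

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be adapted to a filtration $(\mathcal G_t)$, with $\xi_t$ standard normal and independent of $\mathcal G_{t-1}$. For $x$ in a finite set $\mathfrak Y$, let $r_t(x)$ be $\mathcal G_{t-1}$-measurable. Every $\mathfrak Y$-valued random variable $X$ satisfies*
$$\Big|\mathbb E\sum_t\xi_tr_t(X)\Big|\le\Big(2\log|\mathfrak Y|\;\mathbb E\sum_tr_t(X)^2\Big)^{1/2}.$$

**Proof.** For each $x$, the variable $\exp(\lambda\sum\xi_tr_t(x)-\lambda^2\sum r_t(x)^2/2)$ has mean one. Its value at $X$ is at most its sum over $x$. Apply Jensen's inequality and optimize over $\lambda\in\mathbb R$. ∎

### A.2 Subgaussian vectors

Call a random vector $z\in\mathbb R^d$ *$\Lambda$-subgaussian* if $|z|\le2$ and
$$\mathbb E\exp\big(d\langle u,z\rangle^2/(2\Lambda)\big)\le e^2\qquad\text{for all unit vectors }u .$$
By Jensen's inequality, conditional expectations of $z$ inherit this property. If $z$ has law $\nu$, then for every law $\nu'$ and every $j\ge1$,
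$$4^{1-j}\,\|\mathbb E_{\nu'}z^{\otimes j}\|^2\le\|\mathbb E_{\nu'}zz^\top\|_{\rm op}\le\frac{2\Lambda}d\big(2+\mathrm{KL}(\nu'\|\nu)\big).\tag{1}$$
Here we assume $\nu'\ll\nu$. The second inequality is Donsker–Varadhan. The first is immediate for $j=1$. For $j\ge2$, take an independent copy $z'$ and use $\|\mathbb Ez^{\otimes j}\|^2=\mathbb E\langle z,z'\rangle^j\le4^{j-2}\operatorname{tr}[(\mathbb Ezz^\top)^2]$.

**Lemma 2.** *Let $X$ take values in a finite subset of $\mathbb B^d$, and let $\Lambda>0$. This set has a partition with the following properties, where $Y$ denotes the cell containing $X$. Given $Y$, the vector $X-\mathbb E[X\mid Y]$ is $\Lambda$-subgaussian, and*
$$H(Y)\le\frac d\Lambda\big(\mathbb E|\mathbb E[X\mid Y]|^2-|\mathbb EX|^2\big).$$

**Proof.** Choose a partition maximizing $\mathbb E|\mathbb E[X\mid Y]|^2-(\Lambda/d)H(Y)$. Comparison with the trivial partition gives the entropy bound.

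Fix a cell of mass $q>0$ and mean $m$, a unit vector $u$, and $t>0$. Let $p$ be the conditional probability of $\{\langle u,X-m\rangle\ge t\}$ in this cell. Splitting off this set raises the first term by at least $qpt^2$. It raises the entropy by at most $qp\log(e/p)$. Hence $p\le e^{1-dt^2/\Lambda}$. Integrating both tails bounds the exponential moment by $1+2e\le e^2$. ∎

**Lemma 3.** *Fix $\Lambda,\eta>0$, an integer $j\ge1$, and a sequence $t_d=o(d^j)$. There is $c>0$ such that, for large $d$, every $\Lambda$-subgaussian $z$ and every operator $0\preceq A\preceq I$ on $(\mathbb R^d)^{\otimes j}$ with $\operatorname{tr}A\le t_d$ satisfy*
$$\mathbb P\big(\langle z^{\otimes j},Az^{\otimes j}\rangle>\eta\big)\le e^{-cd}.$$

**Proof.** We prove the following claim by induction on $j\ge0$. Along any sequence with $\nu$ $\Lambda$-subgaussian, $\mathrm{KL}(\nu'\|\nu)=o(d)$, $0\preceq A\preceq I$ and $\operatorname{tr}A=o(d^j)$, we have
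$$\mathbb E_{\nu'}\langle z^{\otimes j},Az^{\otimes j}\rangle\to0 .$$
The claim implies the lemma. Otherwise, along a subsequence, the event in the lemma would have probability $e^{-o(d)}$, and we could take for $\nu'$ the law conditioned on it.

The case $j=0$ is trivial. For $j\ge1$, fix $s>0$, draw $z\sim\nu'$, and put $y_a=z+\omega_a$ for $a\le j$. Here the $\omega_a$ are independent $N(0,I/(sd))$ vectors. Write $Z=z^{\otimes j}$ and $\widetilde Z=y_1\otimes\dots\otimes y_j$. Independence gives
$$\mathbb E\|A^{1/2}(\widetilde Z-Z)\|^2=\sum_{\varnothing\ne J\subset\{1,\dots,j\}}s^{-|J|}\,\mathbb E\big\langle z^{\otimes(j-|J|)},A_Jz^{\otimes(j-|J|)}\big\rangle ,$$
where $A_J$ is $d^{-|J|}$ times the partial trace of $A$ over the factors in $J$. We have $0\preceq A_J\preceq I$ and $\operatorname{tr}A_J=o(d^{j-|J|})$. The right side thus tends to zero by induction. Conditional expectation is the best predictor, so $\mathbb E\|A^{1/2}(Z-\mathbb E[Z\mid y])\|^2\to0$.

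On the other hand,
$$\mathbb E\,\mathrm{KL}(\mathrm{Law}(z\mid y)\|\nu)=I(z;y)+\mathrm{KL}(\nu'\|\nu)\le2jsd+o(d).$$
By (1), $\limsup\mathbb E\|\mathbb E[Z\mid y]\|^2\le4^j\Lambda js$. Letting $s\to0$ proves the claim. ∎

Suppose that $\Phi$ is a polynomial as in Proposition 2. We may symmetrize the maps $B_p$ and write
$$\Phi(m+z)=\sum_jD_j(m)z^{\otimes j},\qquad \varrho(m,z):=\sum_{j>k}D_j(m)z^{\otimes j}.$$
On bounded sets, the maps $D_j(m)$ are bounded and Lipschitz in operator norm, uniformly in $d$. Let $|m|\le1$, let $z$ be $\Lambda$-subgaussian, and let $\dim W=o(d^{k+1})$. Applying Lemma 3 to multiples of $D_j(m)^*\Pi_WD_j(m)$ gives, for each $\eta>0$,
$$\mathbb P\big(\|\Pi_W\varrho(m,z)\|>\eta\big)\le e^{-cd}.\tag{2}$$
If $k=1$, we also have
$$\mathbb P\big(\|\Pi_W(D_1(m+z)-D_1(m))\|_{\rm HS}^2>\eta d\big)\le e^{-cd}.\tag{3}$$
Indeed, the difference in (3) is $\sum_{j\ge2}jD_j(m)(z^{\otimes(j-1)}\otimes\cdot)$. Apply Lemma 3 to $d^{-1}$ times the partial trace of $D_j(m)^*\Pi_WD_j(m)$ over its last factor. This operator is bounded and has trace $o(d)$. Both (2) and (3) are uniform in $m$, $W$ and the law of $z$, so they permit union bounds over polynomially many rounds.

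### A.3 Informed runs

Consider an algorithm with output $X$ in a finite set, and work under the law conditioned on $\mathcal E$. Let $S$ be the algorithm's internal randomness. Then
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(G\mid S)\,\|\,N(0,I)\big)\le h_0,\qquad h_0:=\log(1/\mathbb P(\mathcal E)).$$
We may add further variables to $S$, increasing $h_0$ by their conditional mutual information with $G$.

An *informed run* reveals information in the following order. It first reveals $S$ and a hint $Y_0$, and sets $W_0=\{0\}$. In round $n=1,\dots,N$, it chooses from the past a subspace $W_n\supset W_{n-1}$ that contains the algorithm's next measurement, or its next batch. It then reveals $\Pi_{W_n}G$ and a hint $Y_n$. Each hint is the cell containing $X$ in the partition of Lemma 2 for the current conditional law of $X$. The algorithm itself ignores the hints.

Let $\mathcal F_n$ be the information available after $Y_n$, and put $m_n=\mathbb E[X\mid\mathcal F_n]$. Given $\mathcal F_n$, the vector $X-m_n$ is $\Lambda$-subgaussian. Consequently, for stopping times $\tau\le\tau'$, the vector $m_{\tau'}-m_\tau$ is $\Lambda$-subgaussian given $\mathcal F_\tau$. The entropy bounds of Lemma 2 telescope, so the conditional entropies of the hints sum to at most $d/\Lambda$. Put
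$$h:=h_0+d/\Lambda .$$

Choose predictably an orthonormal basis $(u_t)$ adapted to $W_1\subset\dots\subset W_N\subset\mathcal H$. Think of the answers $\xi_t=\langle G,u_t\rangle$ as being revealed one at a time. Let $\mathcal G_{t-1}$ contain everything revealed before $\xi_t$.

**Lemma 4.** *Let $\tau$ be a stopping time and let $A$ be $\mathcal F_\tau$-measurable with at most $e^a$ values. There are variables $\xi_t^\circ$, each standard normal and independent of $(\mathcal G_{t-1},A)$, such that $G^\circ=\sum_t\xi^\circ_tu_t$ is standard Gaussian and independent of $A$. Moreover,*
$$G=G^\circ+U+U',\qquad \mathbb E\|U\|^2\le2(h+a),\qquad \mathbb E\|U'\|^2\le2h,$$
*where $U\in W_\tau$ is $\mathcal F_\tau$-measurable and $U'\perp W_\tau$.*

**Proof.** Reveal $A$ at the start. Track the expected relative entropy between the conditional law of the unmeasured part of $G$ and the standard Gaussian law on the same subspace. Initially it is at most $h_0+a$. A hint raises it by at most the conditional entropy of the hint. By the chain rule, the answer $\xi_t$ lowers it by $\mathbb E\,\mathsf k_t$, where
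$$\mathsf k_t=\mathrm{KL}\big(\mathrm{Law}(\xi_t\mid\mathcal G_{t-1},A)\,\|\,N(0,1)\big).$$
Therefore $\mathbb E\sum_t\mathsf k_t\le h+a$. For $t>\dim W_\tau$, conditioning on $A$ changes nothing. The same argument without $A$ bounds the expected sum of these terms by $h$.

Let $\xi_t^\circ$ be the image of $\xi_t$ under the monotone map that sends its conditional law to $N(0,1)$. By Talagrand's inequality, the conditional mean of $(\xi_t-\xi_t^\circ)^2$ is at most $2\mathsf k_t$. Define $U$ and $U'$ as the sums of $(\xi_t-\xi_t^\circ)u_t$ over $t\le\dim W_\tau$ and $t>\dim W_\tau$, respectively.

Finally, for $\lambda\in\mathcal H$, the process $\exp\sum_{s\le t}(\xi_s^\circ\langle\lambda,u_s\rangle-\langle\lambda,u_s\rangle^2/2)$ is a martingale. Its terminal value gives $\mathbb E[e^{\langle\lambda,G^\circ\rangle}\mid A]=e^{\|\lambda\|^2/2}$. ∎

Take $\tau=0$ and $A$ constant. Since $X$ is known after round $N$, we obtain
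$$\mathbb Ef(X)\le\mathbb E\sum_{t\le\dim W_N}\xi_t^\circ\langle u_t,\Phi(X)\rangle+\sqrt{2h}\,\max_{\mathfrak X}\|\Phi\| .\tag{4}$$

### A.4 Replaying an informed run

A learner can simulate an informed run without access to its $G$. It draws $S$ and the hints from their conditional laws. It obtains each answer $\xi_t$ from an *input* $\xi_t^\circ$, by inverting the monotone map of Lemma 4 with $A$ constant. If each input is standard normal and independent of the simulated past, this *replay* has the law of the informed run. The simulated past may also contain auxiliary variables, drawn from laws that it determines.

The learner is free to correlate the inputs with its real observations.

**Lemma 5.** *Suppose that, between the steps of a replay, the learner receives vectors in a Euclidean space, called deposits. Given everything seen earlier, each deposit is centered Gaussian, with a covariance determined by the simulated past. Let $Q_t$ be the sum of the covariances of the deposits received before step $t$. Let the vectors $w_t$ be determined by the simulated past and satisfy $\sum_{s\le t}w_sw_s^\top\preceq Q_t$. Then the inputs can be generated so that the replay has the correct law and, for every map $\varphi$ on $\mathfrak X$,*
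$$\mathbb E\langle g,\varphi(X)\rangle=\mathbb E\sum_t\xi_t^\circ\langle w_t,\varphi(X)\rangle ,$$
*where $g$ is the sum of all deposits.*

**Proof.** Let $g_t$ be the sum of the deposits received before step $t$. We maintain the following property: given the simulated past, $g_t$ is Gaussian with mean $\bar g_t=\sum_{s<t}\xi_s^\circ w_s$ and covariance $R_t=Q_t-\sum_{s<t}w_sw_s^\top$. New deposits, hints and auxiliary draws preserve it.

Since $w_tw_t^\top\preceq R_t$, we may set
$$\xi_t^\circ=w_t^\top R_t^\dagger(g_t-\bar g_t)+(1-w_t^\top R_t^\dagger w_t)^{1/2}\zeta_t ,$$
where $R_t^\dagger$ is the pseudoinverse and $\zeta_t$ is a fresh standard normal variable. Given the simulated past, $\xi_t^\circ$ is standard normal and has covariance $w_t$ with $g_t$. Gaussian conditioning shows that the property persists. The identity follows by conditioning on the whole simulated run. ∎

## Appendix B. Proof of Proposition 2

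Let $T=o(d^{k+1})$ be the number of measurements. In this appendix, constants $C$ depend only on $k,\gamma,\Gamma_0$. Fix $\delta\in(0,1)$, an integer $L$, and $\Lambda\ge1$. We use an informed run in which round $n\le T$ contains the algorithm's $n$th measurement. Thus $m_n=X$ for $n\ge T$.

Divide the run into stages. Put $\tau_0=0$, and let $\tau_{l+1}$ be the first $n>\tau_l$ such that $|m_n-m_{\tau_l}|>\delta$ or $n\ge T$. Write $M_l=m_{\tau_l}$ and $z_l=M_{l+1}-M_l$. Since $(M_l)$ is a martingale in $\mathbb B^d$,
$$\mathbb E\sum_l|z_l|^2\le1,\qquad \mathbb E\Big(\sum_l|z_l|^2\Big)^2\le10,\qquad \mathbb P(\tau_L<T)\le\frac1{L\delta^2}.\tag{5}$$
For the middle bound, expand the square and use $|z_l|^2\le4$ and $\mathbb E[\sum_{i>l}|z_i|^2\mid\mathcal F_{\tau_{l+1}}]\le1$.

### B.1 The case $k\ge2$

Fix $\beta\in(0,1)$. Let $\mathfrak N$ be a $\beta$-net of $2\mathbb B^d$ that contains $\mathfrak X$, with $\log|\mathfrak N|\le Cd\log(6/\beta)$. Put $a=(L+1)\log|\mathfrak N|$. Call a quantity *negligible* if its absolute value, divided by $\sqrt d$, has an upper limit as $d\to\infty$ that vanishes as $\beta\to0$ and $\Lambda\to\infty$. Here $\delta$ and $L$ are fixed. For example, $\sqrt h$ and $(\beta+o(1))\sqrt{h+a}$ are negligible.

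Let $A_l$ be a nearest point of $\mathfrak N$ to $M_l$. Let $E_l$ be the sum of the ranges of $D_j(A_i)$ over $j\le k$ and $i\le l$, with $E_{-1}=\{0\}$. Observing the derivatives at $A_0,\dots,A_l$ amounts to observing $\Pi_{E_l}G$. For $l<L$, we include $E_l$ in $W_{\tau_l+1}$. The run has $T+L$ rounds, and all its subspaces have dimension $o(d^{k+1})$.

We use the decomposition
$$\Phi(A_L)=\Phi(A_0)+\sum_{l<L}(\psi_l+\varrho_l),\tag{6}$$
where
$$\psi_l=\sum_{j=1}^kD_j(A_l)(A_{l+1}-A_l)^{\otimes j}\in E_l,\qquad \varrho_l=\varrho(A_l,A_{l+1}-A_l).$$
The vector $z_l$ is subgaussian given $\mathcal F_{\tau_l}$. Hence (1) and (2) give
$$\|\mathbb E[\psi_l\mid\mathcal F_{\tau_l}]\|\le C\beta+o(1),\qquad \|\Pi_{E_l}\varrho_l\|_{L^2}\le C\beta+o(1).\tag{7}$$

Let $\mathcal N$ be the supremum of $|\langle G,B_p(x_1\otimes\dots\otimes x_p)\rangle|$ over $p$ and unit vectors $x_i$. A net argument and Gaussian concentration give $\mathbb E\mathcal N^2\le Cd$, with or without conditioning on $\mathcal E$. Since $A_L=X$ when $\tau_L\ge T$, (5) yields
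$$\mathbb E|f(X)-f(A_L)|\le C\sqrt d/(\delta\sqrt L).\tag{8}$$

**Step 1: the remainders in the informed run.** Up to a negligible error in $\mathbb E\langle G,\varrho_l\rangle$, we may replace $\varrho_l$ by $\varrho(M_l,z_l)$. Write $z_l=e_l+\Delta_l$, where $\Delta_l=m_{\tau_{l+1}}-m_{\tau_{l+1}-1}$ is the last increment of the stage. Then $|e_l|\le\delta$. All terms of $\varrho$ have degree at least three, so
$$|\langle G,\varrho(M_l,z_l)-\varrho(M_l,\Delta_l)\rangle|\le C\mathcal N|e_l|(|z_l|+|e_l|)^2 .$$
Among the stages with $e_l\ne0$, all but at most one have $|z_l|>\delta$. By (5), the expected sum of these errors is at most $C\delta\sqrt d$.

On $\{\tau_l<n\}$, both $M_l$ and $W_n$ are known at time $n-1$, and $m_n-m_{n-1}$ is conditionally subgaussian. By (2) and a union bound over $n$,
$$\|\Pi_{W_{\tau_{l+1}}}\varrho(M_l,\Delta_l)\|_{L^2}\to0 .$$
Round $(M_l,\Delta_l)$ to a point $A\in\mathfrak N^2$, at a negligible cost. Apply Lemma 4 to $A$ at time $\tau_{l+1}$. The term containing $G^\circ$ has mean zero. The term containing $U$ is at most $(C\beta+o(1))\sqrt{2(h+a)}$, and the term containing $U'$ is at most $C\sqrt h$. Thus $\mathbb E\langle G,\varrho(M_l,\Delta_l)\rangle$ is negligible.

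**Step 2: the Taylor terms in the informed run.** Apply Lemma 4 to $A_{\le l}=(A_0,\dots,A_l)$ at time $\tau_l$, and write $G=G^l+U_l+U_l'$. The vector $U_l$ is $\mathcal F_{\tau_l}$-measurable, so $\mathbb E\langle G-G^l,\psi_l\rangle$ is negligible by (7). Since $U_0=0$, the term $\mathbb Ef(A_0)$ is negligible too. Combining this with (6), (8) and Step 1, we find
$$\mathbb Ef(X)\le\sum_{l<L}\mathbb E\langle G^l,\psi_l\rangle+C\Big(\delta+\frac1{\delta\sqrt L}\Big)\sqrt d+\text{negligible}.\tag{9}$$
Moreover, $E_{l-1}\subset W_{\tau_l}$, so $\Pi_{E_{l-1}}G^l$ is $\mathcal F_{\tau_l}$-measurable. By (7),
$$\big\|\mathbb E[\psi_l\mid A_{\le l},\Pi_{E_{l-1}}G^l]\big\|\le C\beta+o(1).\tag{10}$$

**Step 3: the new algorithm.** Denote by $\bar G$ the standard Gaussian vector that the new algorithm faces. The algorithm generates $A_0,\dots,A_L$ with the same joint law as in the informed run. It draws $A_0$ independently of $\bar G$.

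Suppose that it has generated $A_{\le l}$ and observed $\Pi_{E_{l-1}}\bar G$. The rest of $\bar G$ is conditionally standard Gaussian, and $I(\bar G;A_{\le l})\le a$. Apply Talagrand's inequality for each value of $A_{\le l}$. The algorithm can then draw $\bar U\in E_{l-1}$, with $\mathbb E\|\bar U\|^2\le2a$, such that $\bar G-\bar U$ is standard Gaussian and independent of $A_{\le l}$.

It next observes the derivatives at $A_l$. It draws $A_{l+1}$ from the conditional law of $A_{l+1}$ given $(A_{\le l},\Pi_{E_l}G^l)$ in the informed run, with $\Pi_{E_l}(\bar G-\bar U)$ in place of $\Pi_{E_l}G^l$. The pair $(A_{\le l+1},\Pi_{E_l}(\bar G-\bar U))$ therefore has the law of $(A_{\le l+1},\Pi_{E_l}G^l)$. Since $\psi_l\in E_l$,
$$\mathbb E\langle\bar G,\psi_l\rangle=\mathbb E\langle G^l,\psi_l\rangle+\mathbb E\langle\bar U,\psi_l\rangle .$$
Given $\bar U$ and the earlier history, the component of $\bar G$ in $E_l\ominus E_{l-1}$ is standard Gaussian. The conditional mean of $\psi_l$ is thus the function in (10), evaluated at $(A_{\le l},\Pi_{E_{l-1}}(\bar G-\bar U))$. Hence $\mathbb E\langle\bar U,\psi_l\rangle$ is negligible.

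The vector $\mathbb E[\bar G\mid A_{\le l+1}]$ lies in $E_l$, and its mean squared norm is at most $2a$. By (7), $\mathbb E\langle\bar G,\varrho_l\rangle$ is negligible. Also, $\mathbb E\langle\bar G,\Phi(A_0)\rangle=0$.

Finally, the algorithm draws $X'$ from the conditional law of $X$ given $A_{\le L}$. The bound (8) applies to it as well. By (6) and (9), the total loss is at most $C(\delta+1/(\delta\sqrt L))\sqrt d$ plus a negligible term. Choose $\delta$, then $L$, and then $\beta$ and $\Lambda$. ∎

### B.2 The case $k=1$

Now the remainders are quadratic, and their sum over the stages need not be small. We instead drive a replay with gradients observed at the beginnings of the stages.

We may assume that the algorithm's measurements $u_1,\dots,u_T$ are orthonormal. Let $W_t$ be the span of the first $t$ of them. Add to $S$ the vectors $y_a=X+\omega_a$ for $a\le\Gamma_0$, where the $\omega_a$ are independent $N(0,\Lambda I/d)$ vectors. This increases $h_0$ by at most $\Gamma_0d/(2\Lambda)$, so $h\le Cd/\Lambda+o(d)$.

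**Step 1: linearizing the measurements.** Define the affine map
$$\Psi(x)=\sum_pB_p\Big(y_1\otimes\dots\otimes y_p+\sum_{a\le p}y_1\otimes\dots\otimes(x-y_a)\otimes\dots\otimes y_p\Big),$$
where $x-y_a$ occupies position $a$. Let $\widetilde D$ be its linear part. For fixed $\Lambda$, all moments of $\|\widetilde D\|_{\rm op}$ are bounded.

Substitute $y_a=X+\omega_a$ and expand. In $\Psi(X)$, a tensor with $j$ noise factors has coefficient $1-j$. Thus every term of $\Psi(X)-\Phi(X)$ has at least two noise factors. Every term of $\widetilde D-D_1(X)$ has at least one. The noise is independent of $(X,W_T)$, and a tensor with $j$ noise factors has conditional second moment at most $(\Lambda/d)^jI$. Since $T=o(d^2)$,
$$\mathbb E\|\Pi_{W_T}(\Psi(X)-\Phi(X))\|^2\le CT(\Lambda/d)^2=o(1),\tag{11}$$
and $\mathbb E\|\Pi_{W_T}(\widetilde D-D_1(X))\|_{\rm HS}^2\le CT\Lambda/d=o(d)$. Combining the latter bound with (3) and a union bound gives
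$$\mathbb E\max_{t\le T}\|\Pi_{W_t}(\widetilde D-D_1(m_{t-1}))\|^2_{\rm HS}=o(d).\tag{12}$$

**Step 2: the deposits.** The new algorithm faces a standard Gaussian vector $\bar G$ and replays the informed run. At time $\tau_l$, for $l<L$, it observes the gradient at $M_l$. Let $E_l$ be the sum of the ranges of $D_1(M_0),\dots,D_1(M_l)$, and put $\Pi^l=\Pi_{E_l}-\Pi_{E_{l-1}}$.

The deposits are an initial artificial $N(0,\eta I)$ vector in $\mathbb R^d$, with $\eta$ chosen below, and the vectors $D_1(M_l)^*\Pi^l\bar G$. During stage $l$, their total covariance is
$$Q^l=\eta I+J_l^*J_l,\qquad J_l=\sum_{i\le l}\Pi^iD_1(M_i).$$
We have $D_1(M_l)-J_l=\sum_{i\le l}\Pi^i(D_1(M_l)-D_1(M_i))$. Applying (3) at time $\tau_i$ gives
$$\mathbb E\|D_1(M_l)-J_l\|^2_{\rm HS}=o(d).\tag{13}$$

**Step 3: the inputs.** We would like to apply Lemma 5 with $\widetilde w_t=\widetilde D^*u_t$, but the required domination may fail in a few directions. We keep these in a subspace $\mathcal B\subset\mathbb R^d$, initially zero. Consider a step $t\le T$ with $\tau_l<t\le\tau_{l+1}$ and $l<L$. Before this step, as long as some unit vector $b\perp\mathcal B$ satisfies
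$$\|\Pi_{W_t}\widetilde Db\|^2>b^\top Q^lb,\tag{14}$$
add it to $\mathcal B$.

Suppose inductively that $w_s-\widetilde w_s\in\mathcal B$ for $s<t$ and that $R_t=Q^l-\sum_{s<t}w_sw_s^\top\succeq0$. Then $\langle\widetilde w_t,b\rangle^2\le b^\top R_tb$ for all $b\perp\mathcal B$. With $\Pi$ the projection onto $\mathcal B^\perp$, put
$$w_t=R_t\Pi(\Pi R_t\Pi)^\dagger\Pi\widetilde w_t .$$
This vector satisfies $w_t-\widetilde w_t\in\mathcal B$ and $w_tw_t^\top\preceq R_t$, which continues the induction. For $t>\tau_L$, put $w_t=0$. Lemma 5 now applies.

We next bound $\dim\mathcal B$. A vector $b$ added during stage $l$ still satisfies (14) at $t=\tau_{l+1}\wedge T$. At this time, $\|D_1(m_{t-1})-D_1(M_l)\|_{\rm op}\le C\delta$. Suppose that both
$$\|\Pi_{W_t}(\widetilde D-D_1(m_{t-1}))b\|\le\delta\quad\text{and}\quad\|(D_1(M_l)-J_l)b\|\le\delta .$$
Since $\|D_1(M_l)\|_{\rm op}\le C$, it would follow that $\|\Pi_{W_t}\widetilde Db\|^2\le\|J_lb\|^2+C_1\delta$, where $C_1$ depends only on $\Gamma_0$. Choose $\eta=C_1\delta$, so that this contradicts (14). The added vectors are orthonormal. Hence (12) and (13) give $\mathbb E\dim\mathcal B=o(d)$ at the end of the run. Using also $\dim\mathcal B\le d$ and the moment bounds on $\widetilde D$, we obtain
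$$\mathbb E\sum_{t\le\tau_L\wedge T}|w_t-\widetilde w_t|^2\le2\,\mathbb E\operatorname{tr}\big[\Pi_{\mathcal B}(Q^{L-1}+\widetilde D^*\widetilde D)\big]=o(d).\tag{15}$$

**Step 4: comparing the values.** For $t\le\tau_L$, the function $x\mapsto\langle u_t,\Phi(x)\rangle-\langle w_t,x\rangle$ differs by a predictable constant from
$$r_t(x)=\langle u_t,\Phi(x)-\Psi(x)\rangle+\langle\widetilde w_t-w_t,x-m_{t-1}\rangle .$$
For $t>\tau_L$, put $r_t(x)=\langle u_t,\Phi(x)\rangle$. By (1), (5), (11) and (15), we have $\mathbb E\sum_tr_t(X)^2\le C/(L\delta^2)+o(1)$. By (4) and Lemma 1, the value of the original algorithm, given $\mathcal E$, is at most
$$\mathbb E\sum_t\xi_t^\circ\langle w_t,X\rangle+C\Big(\frac1{\delta\sqrt L}+\frac1{\sqrt\Lambda}+o(1)\Big)\sqrt d .$$

The value of the new algorithm is $\sum_{l<L}\mathbb E\langle\Pi^l\bar G,\Phi(X)\rangle$, where $X$ is now the output of the replay. In the $l$th term, expand $\Phi(X)$ around $M_l$. The part that depends only on $M_l$ contributes zero. By (2) and Lemma 1, the remainders $\varrho(M_l,X-M_l)$ contribute $o(\sqrt d)$. What is left is the expected inner product of $X$ with the sum of the non-artificial deposits. By Lemma 5, it is at least $\mathbb E\sum_t\xi_t^\circ\langle w_t,X\rangle-\sqrt{\eta d}$.

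The total loss is at most $C(\sqrt\delta+1/(\delta\sqrt L)+1/\sqrt\Lambda+o(1))\sqrt d$. Choose $\delta$, then $L$ and $\Lambda$. ∎

## Appendix C. Proof of Proposition 3

Take an informed run whose $L$ rounds are the batches of the algorithm. Here $h=d/\Lambda$. Let $\nu_l$ be the law of $X$ given $\mathcal F_{l-1}$. Fix $\theta,\eta\in(0,1)$ and put $n=\lceil(1+\sigma^2)(k+1)d^k/\theta^2\rceil$.

The learner replays this run. Before round $l$, it evaluates the real function at $n$ independent draws from $\nu_l$. Enlarge $\mathcal H$ by one coordinate $e_i$ per evaluation, and let $\bar G$ collect the real Gaussian vector and the noise variables. The $i$th evaluation, made at $x_i$, measures $\bar G$ along $\Phi(x_i)+\sigma e_i$. Let $E_l$ be the span of these vectors over the first $l$ batches, with $E_0=\{0\}$.

**Step 1: the evaluations capture what the measurements can see.** We claim that, for large $d$,
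$$\|\Pi_{W_l}(I-\Pi_{E_l})\Phi(X)\|_{L^2}\le4\theta .\tag{16}$$

Condition on $\mathcal F_{l-1}$. Let $\mathsf P$ be the orthogonal projection in $L^2(\nu_l)$ onto polynomials of degree at most $k$. It acts coordinatewise on vector-valued functions and commutes with each $\Pi_W$.

Expand the polynomial from (REG) around $m_{l-1}$. This writes $\Phi$ as the sum of a polynomial of degree at most $k$, a remainder $\varrho$, and an error of norm at most $\theta$. The operator $I-\mathsf P$ removes the first term and is a contraction. By (2), uniformly over subspaces $W$ of the dimensions considered here,
$$\|\Pi_W(\Phi-\mathsf P\Phi)\|_{L^2(\nu_l)}\le\theta+o(1).\tag{17}$$

Let $\mathsf K$ be the integral kernel of $\mathsf P$. Then $\iint\mathsf K^2\,d\nu_l\,d\nu_l=\operatorname{rank}\mathsf P\le(k+1)d^k$. Summing over the $l$th batch, form the vector
$$\frac1n\sum_i\mathsf K(x,x_i)(\Phi(x_i)+\sigma e_i)\in E_l .$$
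For $x\sim\nu_l$, its mean squared distance from $\mathsf P\Phi(x)$ is at most $(1+\sigma^2)(k+1)d^k/n\le\theta^2$. Given $\mathcal F_{l-1}$, the output $X$ is independent of the design. Hence $\|(I-\Pi_{E_l})\mathsf P\Phi(X)\|_{L^2}\le\theta$. Combining this with (17) for $W=W_l$ and $W=E_l$ proves (16).

**Step 2: the inputs.** Define
$$O_l=\sum_{i\le l}(\Pi_{W_i}-\Pi_{W_{i-1}})\Pi_{E_i},\qquad Z_l=O_l-\Pi_{W_l}\Pi_{E_l}.$$
Both operators are known before the answers of round $l$ are generated. By (16),
$$\|(O_l-\Pi_{W_l})\Phi(X)\|_{L^2}\le4\theta\sqrt L,\qquad\|Z_l\Phi(X)\|_{L^2}\le8\theta\sqrt L.\tag{18}$$

Before round $l$, deposit the observed vector $(\Pi_{E_l}-\Pi_{E_{l-1}})\bar G$. Also deposit the artificial vector $\eta^{-1/2}Z_l^*G_l'$, where $G_l'$ is a fresh standard Gaussian vector. For a step $t$ in round $l$, put $w_t=(1+\eta)^{-1/2}\Pi_{E_l}u_t$. Summing over all steps up to the end of round $l$ gives
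$$\sum_tw_tw_t^\top=\frac{O_l^*O_l}{1+\eta}\preceq\Pi_{E_l}+\eta^{-1}Z_l^*Z_l .$$
Thus Lemma 5 applies.

**Step 3: comparing the values.** The learner's value is $\mathbb E\langle\Pi_{E_L}\bar G,\Phi(X)\rangle$. By Lemma 5, it equals $\mathbb E\sum_t\xi_t^\circ\langle w_t,\Phi(X)\rangle$ minus the contribution of the artificial deposits. By Lemma 1 and (18), this contribution is at most $8L\theta\sqrt{2\gamma d/\eta}$. Also by (18),
$$\Big(\mathbb E\sum_t\langle u_t-w_t,\Phi(X)\rangle^2\Big)^{1/2}=\big\|\big(\Pi_{W_L}-(1+\eta)^{-1/2}O_L\big)\Phi(X)\big\|_{L^2}\le\eta+4\theta\sqrt L .$$
Lemma 1 and (4) now bound the total loss by
$$\sqrt{2\gamma d}\,\big(\eta+4\theta\sqrt L+8L\theta/\sqrt\eta\big)+\sqrt{2d/\Lambda}.$$
Choose $\eta$, then $\theta$ and $\Lambda$. The learner makes $Ln=O(d^k)$ evaluations in $L$ batches. ∎

## Appendix D. Proofs for Specific Priors

### D.1 Proof of Proposition 1

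In case (a), absorb $D^2$ into $s$. Let $\alpha\in(0,1]$ be such that $\varpi$ has a finite moment of order $\alpha$. Since $1-e^{-t}\le t^\alpha$, the canonical distance is at most $C|u-u'|^\alpha$. Round to an $r$-net of the action set, in the variable $u$, with at most $(3/r)^d$ points. By Dudley's bound, the expected maximal error is at most $Cr^\alpha\sqrt{d\log(3/r)}$. This gives part 1 of (REG).

For part 2, use the feature map
$$s\longmapsto e^{-s|u|^2/2}\bigoplus_{p\ge0}\sqrt{s^p/p!}\;u^{\otimes p}$$
in the space of $\varpi$-square-integrable functions with values in $\bigoplus_p(\mathbb R^d)^{\otimes p}$. Discard large $s$, then large $p$, and replace the exponential by a Taylor polynomial in $|u|^2$. Each step causes an arbitrarily small error, uniformly in $d$ and $|u|\le1$. Each remaining monomial $|u|^{2i}u^{\otimes p}$ is a coordinate projection of $(u,|u|^2)^{\otimes(p+i)}$. This gives the operator bounds.

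In case (b), take $\Phi(x)=\bigoplus_p\sqrt{a_p}\,x^{\otimes p}$. Truncation gives part 2. Since $\|x^{\otimes p}-y^{\otimes p}\|^2\le2p|x-y|$, part 1 follows as above. ∎

### D.2 Proof of Theorem 2

Rescale so that $\kappa(x,y)=e^{-|x-y|^2/2}$ and the cube has diameter $D=1/\ell$. For any center $m$, the features can be identified isometrically with
$$e^{-|z|^2/2}\bigoplus_{p\ge0}z^{\otimes p}/\sqrt{p!},\qquad z=x-m.\tag{19}$$
The squared norms of the summands are the Poisson probabilities with mean $|z|^2$. The map $\Phi$ is 1-Lipschitz.

**The maximum and the lower bound.** By comparison of volumes, a cube of diameter $D'\ge1$ contains at least $(4D')^d$ points at mutual distance at least $1/20$. The bounds of Sudakov and Dudley then give the order of $\mu^\star$.

Take a subcube of diameter $D'=\sqrt k\wedge D$, with center $m$. Measure all coefficients of degree at most $k$ in (19), and maximize the truncated process. This takes $O(d^k)$ measurements, and the unmeasured part has mean zero at the output. Since $|z|^2\le k/4$, truncation changes the features by at most $e^{-ck}$. For $k$ above a universal constant, Sudakov's bound therefore gives $v_k\ge c\sqrt{d\log(4D')}$. For smaller $k$, maximizing the linear part over the vertices of a subcube of diameter one gives $v_k\ge c\sqrt d$.

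Since $v_k\le\mu^\star$, it remains to show that $v_k\le C\sqrt{d\log(1+k)}$. By (REG), we may assume that $\mathfrak X$ is finite.

**Few regions can be well measured.** Fix $j\ge1$ and put $r_j^2=8(k+2j+2)$. We claim that, uniformly over $W$ with $\dim W\le d^{k+1/2}$, every $r_j$-separated subset of
$$\{x:\|\Pi_W\Phi(x)\|\ge2^{-j}\}\tag{20}$$
has $e^{o(d)}$ points.

Suppose instead that such a subset has at least $e^{cd}$ points, along a subsequence. Rescale it into $\mathbb B^d$ and apply Lemma 2 to the uniform law, with $\Lambda=2/c$. The partition has entropy at most $cd/2$, so some cell has at least $e^{cd/2}$ points. Use (19) at the mean $m$ of this cell. All its points but at most one have $|z|\ge r_j/2$. At these points, the part of degree at most $k$ has squared norm at most
$$2^ke^{-|z|^2/2}\le4^{-j-1}.$$
The remaining part has projection $o(1)$ on $W$, in mean square over the cell. This follows from Lemma 3 after truncating the series, which converges uniformly for $|z|\le D$. These two bounds contradict (20) and prove the claim.

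**A local bound.** Let $u_1,\dots,u_T$ be the orthonormal measurements of an algorithm, with spans $W_t$ and answers $\xi_t$. Then $\mathbb Ef(X)=\mathbb E\sum_t\xi_t\langle u_t,\Phi(X)\rangle$.

Fix $s\le t$ and $\eta\le1$, and fix a ball of radius $r\ge1$ that is known before $\xi_s$. With probability at least $1-2e^{-\lambda^2/C}$, every $x\in\mathfrak X$ in this ball with $\sum_{i=s}^t\langle u_i,\Phi(x)\rangle^2\le\eta^2$ satisfies
$$\sum_{i=s}^t\xi_i\langle u_i,\Phi(x)\rangle\le C\eta\sqrt{d\log(3r/\eta)}+\lambda .\tag{21}$$

To prove this, round $x$ to a point $x'$ of an $\eta$-net. The quadratic variation at $x'$ is at most $4\eta^2$. The exponential martingale bound and a union bound therefore control the sum at $x'$. The largest rounding error is a convex function of $\sum_{i=s}^t\xi_iu_i$. This vector is a conditional expectation of $(I-\Pi_{W_{s-1}})G+\Pi_{W_{s-1}}G'$, where $G'$ is an independent copy of $G$. The latter vector is standard Gaussian and independent of the ball. Jensen's inequality for exponential moments, Dudley's bound and Gaussian concentration complete the proof of (21).

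**Summing over scales.** Fix an integer $J$. For $1\le j\le J$, let $t_j$ be the first $t$ with $\|\Pi_{W_t}\Phi(X)\|\ge2^{-j}$, or $T+1$ if there is none. Put $t_0=T+1$ and $t_{J+1}=1$. On the interval $t_j\le t<t_{j-1}$, the quadratic variation at $X$ is at most $4^{1-j}$.

For each $s$ and $j\le J$, choose a maximal $r_j$-separated subset of (20) with $W=W_s$. The balls of radius $r_j$ around its points are known before $\xi_s$, and there are $e^{o(d)}$ of them. When $s=t_j\le T$, one of them contains $X$. For $j=J+1$, use a single ball of radius $D$.

Apply (21) to all these balls and all pairs $(s,t)$. The union bound costs $o(\sqrt d)$ in expectation. Therefore
$$\frac{\mathbb Ef(X)}{\sqrt d}\le C\sum_{j\le J}2^{-j}\sqrt{\log(3r_j2^j)}+C2^{-J}\sqrt{\log(3D2^J)}+o(1).$$
For large $J$, the right side is at most $C\sqrt{\log(1+k)}+o(1)$. ∎

### D.3 Proof of Theorem 3

Fix a small $\eta>0$. By Hoeffding's inequality and a union bound, for large $d$ the hypercube contains $N=\lfloor e^{\eta^2d/5}\rfloor$ points whose pairwise inner products lie in $[-\eta,\eta]$. Take these points as $\mathfrak X_d$.

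On the unit sphere, $\kappa(x,y)=e^{\langle x,y\rangle-1}$. The constant feature contributes zero to $\mathbb Ef(X)$ for every output. We may therefore take
$$\Phi(x)=\bigoplus_{p\ge1}\frac{x^{\otimes p}}{\sqrt{e\,p!}},\qquad s_k^2:=\sum_{p=1}^k\frac1{e\,p!}.$$
Measure the part of degree at most $k$ and maximize it. The Sudakov–Fernique comparison gives
$$v_k\ge\big(s_k\sqrt{1-\eta}-o(1)\big)\sqrt{2\log N}.$$

For the converse, call $x$ *heavy* for $W$ if $\|\Pi_W\Phi(x)\|\ge s_k+C\sqrt\eta$, where $C$ is a large constant. If $\dim W\le d^{k+1/2}$, there are only $e^{o(d)}$ heavy points. Otherwise, as in Appendix D.2, Lemma 2 gives a subgaussian cell of exponentially many heavy points. Its mean satisfies $|m|^2\le\eta+o(1)$, so $\Phi(x)$ is within $O(\sqrt\eta)$ of $\Phi(x-m)$. The part of $\Phi(x-m)$ of degree at most $k$ has norm at most $s_k+O(\sqrt\eta)$. By Lemma 3, the remaining part has projection $o(1)$ on $W$. This is a contradiction when $C$ is large.

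Split $\sum_t\xi_t\langle u_t,\Phi(X)\rangle$ at the first $t$ for which $X$ is heavy for $W_t$. For each fixed point, this time is predictable. By Lemma 1, the earlier terms contribute at most $(s_k+C\sqrt\eta)\sqrt{2\log N}$. For the remaining terms, label the points in the order in which they become heavy, and apply Lemma 1 to the $e^{o(d)}$ labels. These terms contribute $o(\sqrt d)$.

Thus $v_k/\sqrt{2\log N}$ is within $O(\sqrt\eta)+o(1)$ of $s_k$. Since $0=s_0<s_1<\dots<s_{k_0}$, the theorem follows by taking $\eta$ small. ∎
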